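\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Cl}{\mathscr{C}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf Optimal control in fermion fields: The second-order adjoint equation in $L^p$ and its gauge process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the second-order adjoint equation of a control system driven by fermion Brownian motion. Its unknown is a family of operators from a noncommutative $L^p$-space to the dual space; Wang and Wang considered $p=2$. For every $2\le p<\infty$ and all bounded operator data with suitably integrable norms, we prove existence and uniqueness of the relaxed transposition solution. Along a subsequence of any sequence of partitions with vanishing mesh, we also obtain a unique solution of a stronger kind. Its martingale coefficients act on the state alone, and its diffusion terms are weighted by a second operator process, the gauge process. For data built from multipliers and compact operators, no subsequence is needed and the gauge process is identified. For bounded left multiplier data, an unrelaxed transposition solution, with this weight, exists if $p>2$ and can fail to exist if $p=2$. For general data it can fail to exist for every $p$. The gauge process yields a maximum principle for $C^2$ systems with nonconvex control domains.
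\end{abstract}

\section{Introduction}

This paper concerns the second-order adjoint equation that Wang and Wang \cite{WW1,WW2} introduced for the optimal control of a quantum system coupled to a fermion field. Such a system is modelled by a quantum stochastic differential equation (QSDE), and the control may act on the coupling. When the control domain is not convex, one changes the control on a time interval of length $\varepsilon$. The state then moves by order $\sqrt\varepsilon$, so the cost has to be expanded to second order. Since the work of Peng \cite{Peng}, the quadratic part of this expansion has been treated by means of an operator-valued backward equation.

The underlying calculus dates from the 1980s. Barnett, Streater and Wilde \cite{BSW} constructed the It\^o--Clifford integral. Hudson and Parthasarathy \cite{HP} developed integration against the creation, annihilation and gauge processes, and Applebaum and Hudson \cite{AH} proved the fermion It\^o formula. The $L^p$ theory used below is due to Pisier and Xu \cite{PX}.

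We first fix the probability space. On the antisymmetric Fock space over $L^2(\mathbb R^+)$, let $\Psi(f)$ be the sum of the creation operator of $f$ and the annihilation operator of $\bar f$. Thus
\[
\Psi(f)\Psi(g)+\Psi(g)\Psi(f)=2\int fg\,dt .
\]
These operators generate a von Neumann algebra $\Cl$, on which the vacuum state $m$ is a faithful normal trace. Let $\Cl_t$ be generated by the $\Psi(f)$ with $f$ supported in $[0,t]$, and let $E_t$ be the conditional expectation onto $\Cl_t$. Let $\Upsilon$ be the automorphism with $\Upsilon\Psi(f)=-\Psi(f)$. The fermion Brownian motion is $W(t)=\Psi(\chi_{[0,t]})$. For an interval $I=(a,b]$, put $w_I=|I|^{-1/2}(W(b)-W(a))$. Then
\begin{equation}\label{car}
w_I^*=w_I,\qquad w_I^2=1,\qquad w_I\zeta=\Upsilon(\zeta)w_I\quad(\zeta\in L^1(\Cl_a)).
\end{equation}
We fix $T>0$ and $2\le p<\infty$, and write $X_t=L^p(\Cl_t)$, $X_t'=L^{p'}(\Cl_t)$ and $\ip ab=m(a^*b)$.

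The control system of \cite{WW1,WW2} is
\begin{equation}\label{state}
dx=\widehat D(t,x,u)\,dt+\widehat F(t,x,u)\,dW+dW\,\widehat G(t,x,u),
\end{equation}
with state in $L^p(\Cl)$. Its second-order adjoint equation is the formal backward QSDE (BQSDE)
\begin{equation}\label{adj}
dP=-\{D^*P+PD+F^*PF+F^*Q\Upsilon+Q\Upsilon F-\HH\}\,dt+Q\,dW,\qquad P(T)=P_T.
\end{equation}
Here $P_T$ and $\HH(t)$ are Hessians of functionals on $L^p$, so they map $L^p$ to $L^{p'}$. We assume the following.

\medskip\noindent
\textbf{(H)} $P_T\in\cL(X_T;X_T')$. The families $D(t),F(t)\in\cL(X_t)$ and $\HH(t)\in\cL(X_t;X_t')$ are strongly measurable, and $\|D\|+\|F\|^2+\|\HH\|\in L^1(0,T)$. We put $N=\|P_T\|+\int_0^T\|\HH\|\,dt$.
\medskip

Although the control problem is posed for all $p\ge2$, equation \eqref{adj} is considered in \cite{WW2} only for $p=2$. Theorem 1.1 of that paper asserts existence and uniqueness of a relaxed transposition solution in the sense of L\"u and Zhang \cite{LZ}. This result is applied to linear quadratic problems in \cite{WWZ}. The closest later work known to us is that of Wei and Yong \cite{WY}, on classical Brownian systems whose coefficients are operators on $L^2(\Omega;\mathbb R^n)$. They observe that the usual It\^o formula for quadratic forms fails for such operators, and they prove well-posedness in a generalized transposition sense. To obtain a weight for the diffusion terms that is local in time, they prescribe one and impose compatibility conditions.

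We treat all $2\le p<\infty$, construct a time-local diffusion weight from (H) alone, and study when the relaxation can be removed. For $s\in[0,T]$ put
\[
V_s=L^2_\A(s,T;L^p),\qquad V_s'=L^2_\A(s,T;L^{p'}),\qquad \cH_s=X_s\times L^1_\A(s,T;L^p)\times V_s,
\]
and write $[f,g]_s=\int_s^T\ip{f(t)}{g(t)}\,dt$. The \emph{test process} with data $\lambda=(\xi,u,v)\in\cH_s$ is the solution of
\begin{equation}\label{test}
dx=(Dx+u)\,dt+(Fx+v)\,dW\quad\text{in }(s,T],\qquad x(s)=\xi .
\end{equation}
When $u=v=0$ we write $x(t)=U(t,s)\xi$. For test processes $x_1,x_2$ with data $\lambda_i=(\xi_i,u_i,v_i)$, put
\begin{align*}
\cB_s(x_2,x_1)&=\ip{P_Tx_2(T)}{x_1(T)}-[\HH x_2,x_1]_s,\\
\cI_s(P,\Pi)&=\ip{P(s)\xi_2}{\xi_1}+[Pu_2,x_1]_s+[Px_2,u_1]_s+[\Pi Fx_2,v_1]_s+[\Pi v_2,Fx_1+v_1]_s .
\end{align*}
A family $R^s\in\cL(X_s;V_s')$, $0\le s\le T$, is \emph{consistent} if $R^s\xi=R^rU(r,s)\xi$ a.e.\ on $(r,T]$ whenever $s\le r$. Let $\pi$ be a partition of $[0,T]$. Let $s=t_0<\dots<t_n=T$ consist of $s$ and the points of $\pi$ after $s$, and put $I_k=(t_{k-1},t_k]$. For a test process $x$ starting at $s$, define
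\begin{equation}\label{Rpi}
R_\pi x=\sum_{k=1}^n\chi_{I_k}R^{t_{k-1}}x(t_{k-1}).
\end{equation}

\begin{defn}\label{defsol}
Let $P(t),\Pi(t)\in\cL(X_t;X_t')$ be uniformly bounded, with $P$ strongly continuous and $\Pi$ strongly measurable. Each identity below is required for all $s$ and all $\lambda_1,\lambda_2\in\cH_s$.

(a) $(P,Q^{(\cdot)},\widehat Q^{(\cdot)})$ is a \emph{relaxed transposition solution} of \eqref{adj} if $Q^{(s)},\widehat Q^{(s)}\in\cL(\cH_s;V_s')$, $[Q^{(s)}(0,0,v_2),v_1]_s=[v_2,\widehat Q^{(s)}(0,0,v_1)]_s$, and
\begin{equation}\label{rel}
\cB_s(x_2,x_1)=\cI_s(P,P)+[Q^{(s)}\lambda_2,v_1]_s+[v_2,\widehat Q^{(s)}\lambda_1]_s .
\end{equation}

(b) Let $(\pi_n)$ be partitions with mesh $|\pi_n|\to0$. Then $(P,\Pi,R,\widehat R)$ is a \emph{principal value solution along} $(\pi_n)$ if $R,\widehat R$ are consistent and
\begin{equation}\label{pv}
\cB_s(x_2,x_1)=\cI_s(P,\Pi)+\lim_{n\to\infty}\big\{[R_{\pi_n}x_2,v_1]_s+[v_2,\widehat R_{\pi_n}x_1]_s\big\}.
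\end{equation}
We call $\Pi$ a \emph{gauge process}.

(c) Let $K(t),\widehat K(t)$ be linear, possibly unbounded, operators from subspaces of $X_t$ to $X_t'$. Then $(P,\Pi,K,\widehat K)$ is a \emph{transposition solution} if $\lambda\mapsto K(\cdot)x(\cdot)$ and $\lambda\mapsto\widehat K(\cdot)x(\cdot)$ are well-defined bounded maps $\cH_s\to V_s'$, and
\begin{equation}\label{tr}
\cB_s(x_2,x_1)=\cI_s(P,\Pi)+[Kx_2,v_1]_s+[v_2,\widehat Kx_1]_s .
\end{equation}
\end{defn}

For $p=2$, (a) is \cite[Definition 1.1]{WW2}, with continuity understood in the strong sense and a larger class of inputs $u$. Identity \eqref{tr} with $\Pi=P$, $K=Q\Upsilon$ and $\widehat K=\Upsilon Q^*$ is that of \cite[Definition 3.1]{WW2}.

In (a), the value of $Q^{(s)}\lambda$ at time $t$ may depend on $s$ and on all of $\lambda$, including the future of $v$. In (b), $R^s\xi$ plays the role of $K(\cdot)U(\cdot,s)\xi$, and the value of $R_\pi x$ at time $t$ depends only on the state at the preceding partition point. The difference $\Pi-P$ plays the role of the gauge coefficient of \cite{HP}, which is absent from \eqref{adj}.

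\begin{defn}\label{defsym}
Let $t>0$ and $1<\ell<\infty$. An operator $S\in\cL(X_t;L^\ell(\Cl_t))$ has the \emph{symbol} $S^\sigma$ if, for every $\xi\in X_t$, we have $S(\xi w_I)w_I\to S^\sigma\xi$ in $L^\ell$ as $|I|\to0$, $I\subset[0,t]$.
\end{defn}

Two-sided multipliers, compact operators and $\Upsilon$ have symbols, as do their sums, products and norm limits (Lemma \ref{symbols}). Our main result is the following.

\begin{thm}\label{main}
Let $2\le p<\infty$ and assume {\rm(H)}. There is a constant $C$, depending only on $p$, $\int_0^T\|D\|\,dt$ and $\int_0^T\|F\|^2dt$, for which the following hold.

{\rm(i)} Equation \eqref{adj} has a unique relaxed transposition solution, and
\[
\sup_s\big(\|P(s)\|+\|Q^{(s)}\|+\|\widehat Q^{(s)}\|\big)\le CN .
\]

{\rm(ii)} Every sequence of partitions with mesh tending to zero has a subsequence along which a principal value solution exists. Along a given sequence there is at most one, up to null sets of times for $\Pi$. Its first component is the process $P$ of {\rm(i)}, and
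\[
\operatorname*{ess\,sup}_t\|\Pi(t)\|+\sup_s\big(\|R^s\|+\|\widehat R^s\|\big)\le CN .
\]

{\rm(iii)} Suppose that $P_T$ and, for a.e.\ $t$, the operators $D(t),F(t),\HH(t)$ have symbols. Then a principal value solution exists along every such sequence and does not depend on the sequence. Its gauge process is the first component of the relaxed transposition solution with data $(D^\sigma,-F^\sigma,\HH^\sigma,P_T^\sigma)$.
\end{thm}

It is remarked in \cite{WW2} that the stochastic integral in \eqref{adj} is a difficulty even for multiplier coefficients. By a \emph{left multiplier} we mean a pair $S=(a_0,a_1)$ acting as $S\xi=a_0\xi+a_1\Upsilon\xi$. Its symbol is $S^\sigma=(a_0,-a_1)$. We put $\|S\|_\infty=\|a_0\|_\infty+\|a_1\|_\infty$, and we integrate such pairs componentwise.

\begin{thm}\label{mult}
Suppose that $P_T$ is a left multiplier with components in $\Cl_T$, and that $D(t),F(t),\HH(t)$ are left multipliers with components in $\Cl_t$. Assume that these components are measurable as $L^2(\Cl)$-valued functions, and that $\|D\|_\infty+\|F\|_\infty^2+\|\HH\|_\infty\in L^1(0,T)$. Then
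\begin{equation}\label{strong}
dP=-\{D^*P+PD+F^*P^\sigma F+F^*Q\Upsilon+Q^\sigma\Upsilon F-\HH\}\,dt+Q\,dW,\qquad P(T)=P_T,
\end{equation}
has a unique solution in left multipliers such that the components of $P$ lie in $C_\A([0,T];L^2)$ and those of $Q$ lie in $L^2_\A(0,T;L^2)$. For every $2<p<\infty$,
\[
\big(P,\;P^\sigma,\;Q\Upsilon,\;\Upsilon(Q^\sigma)^*\big)
\]
is a transposition solution, and $P,P^\sigma$ are the processes $P,\Pi$ of Theorem \ref{main}.
\end{thm}

The restriction $p>2$ cannot be dropped from Theorem \ref{mult}. Neither the principal value nor the subsequence can be dropped from Theorem \ref{main}(ii).

\begin{thm}\label{sharp}
{\rm(i)} Let $p=2$ and $D=F=\HH=0$. There is a self-adjoint $a\in\Cl_T$ such that no transposition solution exists for $P_T\xi=a\xi$.

{\rm(ii)} Let $T=1$, $D=\HH=0$ and $F(t)\xi=m(\xi)1$. There is an orthogonal projection $P_T$ on $L^2(\Cl_1)$ with the following properties for every $2\le p<\infty$. The function $t\mapsto\ip{P(t)1}{1}$ is nowhere differentiable, no transposition solution exists, and two subsequences of the dyadic partitions give different gauge processes.
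\end{thm}

Several ingredients have earlier sources. Defining $P$ by a bilinear form follows Du and Meng \cite{DM} and Fuhrman, Hu and Tessitore \cite{FHT}. The limit that produces $\Pi$ is a version of the diagonal processes in Kadison and Singer \cite{KS}. For operator martingales on Fock space, representation with a gauge term under a regularity condition is due to Parthasarathy and Sinha \cite{PS}. Journ\'e and Meyer \cite{JM} showed that representation can fail, and Theorem \ref{sharp}(ii) is in their spirit. The example behind Theorem \ref{sharp}(i) adapts one of Mei \cite{Mei}.

Our proofs do not use the results of \cite{WW2}. The argument there passes through a statement on Hilbert--Schmidt data that does not hold as formulated (Remark \ref{HS}), so Theorem \ref{main}(i) also supplies a proof for $p=2$.

Section \ref{pre} collects auxiliary results, and Section \ref{sol} proves Theorems \ref{main}--\ref{sharp}. Section \ref{mp} derives a maximum principle from the gauge process.

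\medskip\noindent
\textbf{\emph{Notations.}}
\begin{itemize}
\item $L^\ell$ stands for $L^\ell(\Cl)$. The subscript $\A$ marks adapted elements of a Bochner space or a space of continuous functions. Elements of $V_s$ are extended by zero to $[0,T]$.
\item A family $S(t)$ of operators on $X_t$ is strongly measurable, or strongly continuous, if $t\mapsto S(t)E_t\xi$ is so for each $\xi\in X_T$.
\item $\theta(I)=\int_I\|D\|\,dt+(\int_I\|F\|^2dt)^{1/2}$. It tends to zero uniformly as $|I|\to0$.
\item Theorem \ref{main} and its proof also apply to real-linear operators, with the pairing $\operatorname{Re}m(a^*b)$. This version is used in Section \ref{mp}.
\end{itemize}

\section{Preliminaries}\label{pre}

We use the following standard facts for $1<\ell<\infty$. The space $L^\ell$ is separable and reflexive, and polynomials in the fields are dense in it. The maps $E_t$ are contractive and strongly continuous in $t$. Simple adapted $\Cl$-valued processes are dense in $L^1_\A(0,T;L^\ell)$ and in $L^2_\A(0,T;L^\ell)$.

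For $2\le\ell<\infty$, let $\mathbf H^\ell$ be the completion of these simple processes in the norm
\[
\|q\|_{\mathbf H^\ell}=\max\Big\{\Big\|\Big(\int_0^Tq^*q\,dt\Big)^{1/2}\Big\|_\ell,\ \Big\|\Big(\int_0^Tqq^*\,dt\Big)^{1/2}\Big\|_\ell\Big\}.
\]
This norm is invariant under $q\mapsto q^*$ and under $\Upsilon$, and $\mathbf H^\ell\subset\mathbf H^2=L^2_\A(0,T;L^2)$.

\begin{lem}[{\cite{BSW}, \cite[Section 4]{PX}}]\label{PX}
For $2\le\ell<\infty$, the map $q\mapsto\int_0^Tq\,dW$ is an isomorphism of $\mathbf H^\ell$ onto $\{\zeta\in L^\ell(\Cl_T):m(\zeta)=0\}$. It is isometric for $\ell=2$, and $E_t\int_0^Tq\,dW=\int_0^tq\,dW$.
\end{lem}

By the triangle inequality in $L^{p/2}$, there is therefore $c_p\ge1$ with
\begin{equation}\label{bdg}
\Big\|\int_s^tv\,dW\Big\|_p\le c_p\Big(\int_s^t\|v\|_p^2\,dr\Big)^{1/2},\qquad v\in V_s .
\end{equation}

\begin{lem}\label{forward}
Equation \eqref{test} has a unique solution $x\in C_\A([s,T];L^p)$, and $\sup_t\|x(t)\|_p\le C\|\lambda\|_{\cH_s}$. For $s\le r\le t$ and $\xi\in X_s$, we have $U(t,r)U(r,s)=U(t,s)$ and
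\begin{equation}\label{flow}
\|U(r,s)\xi-\xi\|_p+\|U(t,s)\xi-U(t,r)\xi\|_p\le C\theta([s,r])\|\xi\|_p .
\end{equation}
\end{lem}

\begin{proof}
Divide $[s,T]$ into intervals on which $c_p\theta\le1/2$. Their number can be bounded in terms of $p$, $\int\|D\|$ and $\int\|F\|^2$. By \eqref{bdg}, the Picard map is a contraction on each of them. This gives existence, uniqueness and the bound, and uniqueness gives the flow property. The first term of \eqref{flow} is estimated directly from the equation. The second is the norm of $U(t,r)(U(r,s)\xi-\xi)$.
\end{proof}

Next comes the first-order adjoint equation, which we solve by transposition as in \cite{LZ}.

\begin{lem}\label{first}
Let $\eta\in X_T'$ and $f\in L^1_\A(s,T;L^{p'})$. There is a unique pair $(y,Y)\in C_\A([s,T];L^{p'})\times V_s'$ such that, for all $r\in[s,T]$ and all test processes $x$ with data $(\xi,u,v)\in\cH_r$,
\begin{equation}\label{dual}
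\ip{\eta}{x(T)}-[f,x]_r=\ip{y(r)}{\xi}+[y,u]_r+[Y,v]_r .
\end{equation}
The norm of $(y,Y)$ is at most $C(\|\eta\|_{p'}+\|f\|_{L^1(s,T;L^{p'})})$.
\end{lem}

\begin{proof}
The map $g\mapsto(E_tg(t))_t$ is a contractive projection onto the adapted processes, and $L^p$ is reflexive. Hence the duals of $L^1_\A(s,T;L^p)$ and $V_s$ are $L^\infty_\A(s,T;L^{p'})$ and $V_s'$.

By Lemma \ref{forward}, the left side of \eqref{dual} is a bounded functional on $\cH_r$. For $r=s$ and $\xi=0$, it is represented by a pair $(y^0,Y)$ obeying the stated bound. Extending $u$ and $v$ by zero, we see that for general $r$ the functional equals $\ip{y_r}{\xi}+[y^0,u]_r+[Y,v]_r$ for some $y_r\in X_r'$.

Put $g=D^*y^0+F^*Y-f\in L^1_\A(s,T;L^{p'})$ and $y(t)=E_t(\eta+\int_t^Tg\,d\tau)$. The process $y$ is continuous. For $\xi\in X_r$ and $\mu\in L^1_\A(r,T;L^p)$, the process $x(t)=\xi+\int_r^t\mu\,d\tau$ is the test process with data $(\xi,\mu-Dx,-Fx)$. Therefore, by Fubini's theorem,
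\[
\ip{y_r}{\xi}+[y^0,\mu]_r=\ip{\eta}{x(T)}+[g,x]_r=\ip{y(r)}{\xi}+[y,\mu]_r .
\]
Thus $y_r=y(r)$ and $y^0=y$ a.e. Uniqueness follows directly from \eqref{dual}.
\end{proof}

\begin{lem}\label{symbols}
If $S$ has a symbol, then $\|S^\sigma\|\le\|S\|$, and the convergence in Definition \ref{defsym} is uniform on compact sets of $\xi$. The map $S\mapsto S^\sigma$ respects sums, products and norm limits. The following operators have symbols:
\begin{itemize}
\item[\rm(a)] $\Upsilon$, with symbol $-\Upsilon$;
\item[\rm(b)] $\xi\mapsto a\xi b$, where $a\in L^{\ell_1}(\Cl_t)$, $b\in L^{\ell_2}(\Cl_t)$ and $1/\ell_1+1/p+1/\ell_2\le1/\ell$, with symbol $\xi\mapsto a\xi\Upsilon(b)$;
\item[\rm(c)] the real-linear map $\xi\mapsto\xi^*$, with symbol $\xi\mapsto\Upsilon(\xi^*)$;
\item[\rm(d)] every compact operator, with symbol $0$.
\end{itemize}
\end{lem}

\begin{proof}
Right multiplication by $w_I$ is an isometric involution of each $L^\ell$. The general assertions are therefore properties of strong convergence of uniformly bounded operators. Part (a) follows from $\Upsilon w_I=-w_I$.

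By the anticommutation relation,
\[
w_I\Psi(f)w_I=-\Psi(f)+2|I|^{-1/2}\Big(\int_If\Big)w_I,
\]
and the last term has norm at most $2\|\chi_If\|_{L^2}\to0$. By multiplicativity and density, $w_Ibw_I\to\Upsilon b$ in $L^k$ for all $b\in L^k$ and $1\le k<\infty$. This proves (b) and (c); if $\ell_2=\infty$, first take $\xi$ bounded and then use density.

Finally, for $\eta\in L^1$,
\[
2|m(\eta w_I)|=|m((w_I\eta w_I-\Upsilon\eta)w_I)|\longrightarrow0 .
\]
Hence $\xi w_I\to0$ weakly in $L^p$, which proves (d).
\end{proof}

For example, the Hessian of $x\mapsto\|x\|_4^4$ at any point of $L^4(\Cl_T)$ has a symbol. The last lemma of this section is needed only for Theorem \ref{mult}.

\begin{lem}\label{para}
Let $2\le\ell<\infty$ and $q\in\mathbf H^\ell$.

{\rm(a)} If $J\subset[0,T]$ is an interval and $f:J\to\Cl$ is measurable as an $L^2$-valued function, then
\[
\max\Big\{\Big\|\int_Jfq\,dt\Big\|_\ell,\Big\|\int_Jqf\,dt\Big\|_\ell\Big\}\le\Big(\int_J\|f\|_\infty^2dt\Big)^{1/2}\|q\|_{\mathbf H^\ell}.
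\]

{\rm(b)} Let $p>2$ and $1/\ell+1/p=1/2$. If $x(t)=E_tZ+\int_s^t\mu\,d\tau$ with $Z\in X_T$ and $\mu\in L^1_\A(s,T;L^p)$, then
\[
\|qx\|_{L^2(s,T;L^2)}\le\|q\|_{\mathbf H^\ell}\big(\|Z\|_p+\|\mu\|_{L^1(s,T;L^p)}\big).
\]
\end{lem}

\begin{proof}
First let $q$ be simple, adapted and $\Cl$-valued. For $S=\int_Jfq\,dt$, the operator Cauchy--Schwarz inequality gives $S^*S\le(\int_J\|f\|_\infty^2)\int_Jq^*q$. This and its adjoint version prove (a).

For (b), adaptedness gives $\|q(t)E_tZ\|_2=\|E_t(q(t)Z)\|_2\le\|q(t)Z\|_2$. Moreover,
\[
\int_0^T\|q(t)Z\|_2^2\,dt=m\Big(Z^*\Big(\int_0^Tq^*q\,dt\Big)Z\Big)\le\|q\|_{\mathbf H^\ell}^2\|Z\|_p^2 .
\]
The term containing $\mu$ is handled by the same bound with $Z=\mu(\tau)$ and Minkowski's inequality.

For general $q$, take simple $q_n\to q$ in $\mathbf H^\ell$. The expressions formed with $q_n$ are Cauchy in the norms being estimated. They converge to the expressions formed with $q$, in $L^2$ for (a) and in $L^2(s,T;L^1)$ for (b).
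\end{proof}

\section{The Solution to BQSDEs}\label{sol}

Throughout this section, $B$ denotes the sesquilinear form on $V_0$ given by $B(v_2,v_1)=\cB_0(x_2,x_1)$, where $x_i$ has data $(0,0,v_i)$. Its norm is at most $CN$. For a partition $\pi$, viewed as a set of intervals, put
\[
B_\pi(v_2,v_1)=\sum_{I\in\pi}B(\chi_Iv_2,\chi_Iv_1).
\]

\subsection{The relaxed transposition solution to BQSDEs}

\begin{proof}[\textbf{Proof of Theorem \ref{main}(i)}]
\textbf{Step 1.} We construct $P$. Define $P(s)\in\cL(X_s;X_s')$ by
\begin{equation}\label{Pdef}
\ip{P(s)\xi_2}{\xi_1}=\cB_s\big(U(\cdot,s)\xi_2,U(\cdot,s)\xi_1\big).
\end{equation}
Then $\|P(s)\|\le CN$. For $\xi\in X_s$, apply Lemma \ref{first} with $\eta=P_TU(T,s)\xi$ and $f=\HH U(\cdot,s)\xi$. Denote the second component of the resulting pair by $Y^s\xi$. Taking $u=v=0$ in \eqref{dual} shows that the first component is $y(r)=P(r)U(r,s)\xi$. In particular, this function is continuous on $[s,T]$.

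Now let $\xi\in X_T$ and $s\le r\le t$. By \eqref{flow},
\[
\|P(r)E_r\xi-P(r)U(r,s)E_s\xi\|_{p'}\le CN\big(\theta([s,t])\|\xi\|_p+\|E_r\xi-E_s\xi\|_p\big).
\]
The right side is uniformly small when $t-s$ is small. So on every short closed interval, $r\mapsto P(r)E_r\xi$ is uniformly close to a continuous function. It follows that $P$ is strongly continuous.

We have obtained, for all $\xi\in X_s$ and $\lambda_1\in\cH_s$,
\begin{equation}\label{one}
\cB_s(U(\cdot,s)\xi,x_1)=\ip{P(s)\xi}{\xi_1}+[PU(\cdot,s)\xi,u_1]_s+[Y^s\xi,v_1]_s .
\end{equation}
The same argument with $P_T^*$ and $\HH^*$ gives operators $\widehat Y^s$ such that
\begin{equation}\label{two}
\cB_s(x_2,U(\cdot,s)\xi)=\ip{P(s)\xi_2}{\xi}+[Pu_2,U(\cdot,s)\xi]_s+[v_2,\widehat Y^s\xi]_s .
\end{equation}
Both $Y^s$ and $\widehat Y^s$ belong to $\cL(X_s;V_s')$ and have norm at most $CN$. By the uniqueness in Lemma \ref{first}, both families are consistent.

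\textbf{Step 2.} We prove that, for fixed $s$ and $\lambda_1,\lambda_2\in\cH_s$, as $|\pi|\to0$,
\begin{equation}\label{key}
\cB_s(x_2,x_1)=\cI_s(P,0)+[Y_\pi x_2,v_1]_s+[v_2,\widehat Y_\pi x_1]_s+B_\pi(v_2,v_1)+o(1).
\end{equation}
Use the notation of \eqref{Rpi}. Let $x_i^0=U(\cdot,s)\xi_i$, and for $k\ge1$ let $x_i^k$ have data $(0,\chi_{I_k}u_i,\chi_{I_k}v_i)$. Then $x_i=\sum_{k\ge0}x_i^k$. For $k\ge1$, the process $x_i^k$ vanishes up to time $t_{k-1}$, and
\[
\sum_{j<k}x_i^j=U(\cdot,t_{k-1})x_i(t_{k-1})\quad\text{on }[t_{k-1},T].
\]
Let $x_i^\pi$ be equal to this process on $I_k$. Put
\[
\alpha_i^k=\int_{I_k}\|u_i\|_p\,dt,\qquad\beta_i^k=\Big(\int_{I_k}\|v_i\|_p^2\,dt\Big)^{1/2},\qquad\delta_\pi=\max_{i,k}(\alpha_i^k+\beta_i^k).
\]
Then $\delta_\pi\to0$. Since $x_i-x_i^\pi=x_i^k$ on $I_k$, we have $\sup_t\|x_i(t)-x_i^\pi(t)\|_p\le C\delta_\pi$.

Expand $\cB_s(x_2,x_1)=\sum_{j,k}\cB_s(x_2^j,x_1^k)$. The term $j=k=0$ is $\ip{P(s)\xi_2}{\xi_1}$. For fixed $k\ge1$, formula \eqref{one} with initial time $t_{k-1}$ gives
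\[
\sum_{j<k}\cB_s(x_2^j,x_1^k)=\int_{I_k}\big\{\ip{Px_2^\pi}{u_1}+\ip{Y_\pi x_2}{v_1}\big\}\,dt .
\]
In the same way, \eqref{two} shows that the terms with $j>k$ add up to $[Pu_2,x_1^\pi]_s+[v_2,\widehat Y_\pi x_1]_s$. The remaining terms satisfy
\[
\Big|\sum_{k\ge1}\cB_s(x_2^k,x_1^k)-B_\pi(v_2,v_1)\Big|\le CN\sum_{k\ge1}\big(\alpha_2^k\alpha_1^k+\alpha_2^k\beta_1^k+\beta_2^k\alpha_1^k\big)\le CN\delta_\pi\sum_{i,k}\alpha_i^k .
\]
The last sum is the sum of the $L^1$-norms of $u_1$ and $u_2$. Replacing $x_i^\pi$ by $x_i$ in the terms containing $P$ now gives \eqref{key}.

\textbf{Step 3.} We construct $Q^{(s)}$ and $\widehat Q^{(s)}$. The form
\[
\rho(\lambda_2,\lambda_1)=\cB_s(x_2,x_1)-\cI_s(P,P)
\]
on $\cH_s$ has norm at most $CN$. Write $\lambda'=(\xi,u,0)$ and $\lambda''=(0,0,v)$. By \eqref{key}, $\rho(\lambda_2',\lambda_1')=0$. Since $V_s'$ is the dual of $V_s$, we may define
\begin{equation}\label{Qdef}
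[Q^{(s)}\lambda_2,v_1]_s=\rho\big(\lambda_2'+\tfrac12\lambda_2'',\lambda_1''\big),\qquad
[v_2,\widehat Q^{(s)}\lambda_1]_s=\rho\big(\lambda_2'',\lambda_1'+\tfrac12\lambda_1''\big).
\end{equation}
These operators have norm at most $CN$ and satisfy the symmetry condition of Definition \ref{defsol}(a). The two expressions in \eqref{Qdef} add up to $\rho(\lambda_2,\lambda_1)$, which is \eqref{rel}.

Finally, we prove uniqueness. For any solution, the choice $u_i=v_i=0$ forces \eqref{Pdef}. Now test \eqref{rel} with the pairs $(\lambda_2',\lambda_1'')$, $(\lambda_2'',\lambda_1')$ and $(\lambda_2'',\lambda_1'')$. Together with the symmetry condition, this forces \eqref{Qdef}.
\end{proof}

\subsection{The principal value solution to BQSDEs}

\begin{proof}[\textbf{Proof of Theorem \ref{main}(ii)}]
\textbf{Step 1.} We construct $\Pi$. We have
\begin{equation}\label{block}
|B_\pi(v_2,v_1)|\le CN\sum_{I\in\pi}\|\chi_Iv_2\|_{V_0}\|\chi_Iv_1\|_{V_0}\le CN\|v_2\|_{V_0}\|v_1\|_{V_0}.
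\end{equation}
Since $V_0$ is separable, a diagonal argument gives a subsequence, still denoted $(\pi_n)$, along which $B_{\pi_n}$ converges pointwise to a form $B_\infty$.

The sum in \eqref{block} equals $\int_0^T(A_\pi\|v_2\|_p^2)^{1/2}(A_\pi\|v_1\|_p^2)^{1/2}dt$, where $A_\pi$ averages over the intervals of $\pi$. As $|\pi|\to0$, these averages converge in $L^1(0,T)$, so their square roots converge in $L^2(0,T)$. Hence
\begin{equation}\label{local}
|B_\infty(v_2,v_1)|\le CN\int_0^T\|v_2(t)\|_p\|v_1(t)\|_p\,dt .
\end{equation}
In particular, $B_\infty$ vanishes on pairs with disjoint supports in time.

For $\xi\in X_T$ write $\check\xi(t)=E_t\xi$. By \eqref{local}, the set function $A\mapsto B_\infty(\chi_A\check\xi,\chi_A\check\eta)$ is a measure. It has a density $\gamma_{\xi,\eta}$ with
\[
|\gamma_{\xi,\eta}(t)|\le CN\|E_t\xi\|_p\|E_t\eta\|_p\quad\text{a.e.}
\]
Let $\xi,\eta$ run over a countable dense $\mathbb Q(i)$-subspace of $X_T$. Outside a single null set of times, $\gamma_{\xi,\eta}(t)$ is sesquilinear and obeys this bound. It therefore defines $\Pi(t)\in\cL(X_t;X_t')$ with
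\[
\ip{\Pi(t)E_t\xi}{E_t\eta}=\gamma_{\xi,\eta}(t),\qquad\|\Pi(t)\|\le CN .
\]
Put $\Pi=0$ on the null set. By Pettis' theorem, $\Pi$ is strongly measurable. The processes $\chi_A\check\xi$ span a dense subspace of $V_0$, and on them $B_\infty(v_2,v_1)=[\Pi v_2,v_1]_0$. Consequently
\begin{equation}\label{gauge}
[\Pi v_2,v_1]_0=\lim_{n\to\infty}B_{\pi_n}(v_2,v_1),\qquad v_1,v_2\in V_0 .
\end{equation}

\textbf{Step 2.} Define
\begin{equation}\label{Rdef}
R^s\xi=Y^s\xi-\Pi FU(\cdot,s)\xi,\qquad\widehat R^s\xi=\widehat Y^s\xi-\Pi^*FU(\cdot,s)\xi .
\end{equation}
These families are consistent and bounded by $CN$. Since $x_i^\pi\to x_i$ uniformly and $\|F\|\in L^2(0,T)$, we have, in $V_s'$,
\begin{equation}\label{YR}
Y_\pi x_2-R_\pi x_2=\Pi Fx_2^\pi\to\Pi Fx_2,\qquad\widehat Y_\pi x_1-\widehat R_\pi x_1\to\Pi^*Fx_1 .
\end{equation}
Substituting \eqref{gauge} and \eqref{YR} into \eqref{key} gives \eqref{pv}.

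Finally, let $(P,\Pi,R,\widehat R)$ be any principal value solution along a sequence $(\pi_n)$. As before, $P$ is given by \eqref{Pdef}. If $u_2=v_2=0$, consistency gives $R_\pi x_2=R^s\xi_2$. Comparing \eqref{pv} with \eqref{one} then yields the first formula of \eqref{Rdef}, and \eqref{two} yields the second. Thus \eqref{YR} holds, and comparing \eqref{pv} with \eqref{key} yields \eqref{gauge}. This determines $\Pi$ a.e., and hence $R$ and $\widehat R$.
\end{proof}

The proof shows that a principal value solution along $(\pi_n)$ exists if and only if the forms $B_{\pi_n}$ converge pointwise. It is then given by \eqref{Pdef}, \eqref{gauge} and \eqref{Rdef}.

\begin{proof}[\textbf{Proof of Theorem \ref{main}(iii)}]
The families of symbols are strongly measurable, as one sees by taking $I=(0,1/n]$ in Definition \ref{defsym}. So the data $(D^\sigma,-F^\sigma,\HH^\sigma,P_T^\sigma)$ satisfy (H). We mark the objects associated with them by a tilde. It suffices to prove that
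\[
B_\pi(v_2,v_1)\to[\widetilde Pv_2,v_1]_0\qquad\text{as }|\pi|\to0 .
\]

By \eqref{block} and density, we may take $v_i=\chi_{(a_i,T]}\zeta_i$ with $\zeta_i\in X_{a_i}$. Let $a=\max(a_1,a_2)$. Intervals before $a$ contribute nothing to $B_\pi$, and an interval containing $a$ contributes $O(|\pi|)$. Since $\widetilde P$ is strongly continuous, it remains to prove that
\begin{equation}\label{spike}
|I|^{-1}B(\chi_I\zeta_2,\chi_I\zeta_1)-\ip{\widetilde P(b)\zeta_2}{\zeta_1}\longrightarrow0
\end{equation}
uniformly over intervals $I=(c,b]\subset(a,T]$ as $|I|\to0$. Take any sequence of such intervals with lengths tending to zero, and write $w=w_I$.

Let $x_i$ have data $(0,0,|I|^{-1/2}\chi_I\zeta_i)$. The first term of \eqref{spike} is $\cB_0(x_2,x_1)$. The process $x_i$ is bounded uniformly in $I$ and vanishes up to time $c$. By its equation,
\[
\|x_i(b)-\zeta_iw\|_p\le C\theta(I)\|\zeta_i\|_p .
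\]
Put $z_i=\widetilde U(\cdot,b)\zeta_i$, so that $dz_i=D^\sigma z_i\,dt-F^\sigma z_i\,dW$. The element $w$ anticommutes with the increments of $W$ after time $b$. Hence $z_iw$ solves \eqref{test} on $[b,T]$, for the original coefficients, with data
\begin{equation}\label{err}
\big(\zeta_iw,\ \ (D^\sigma z_i)w-D(z_iw),\ \ (F^\sigma z_i)w-F(z_iw)\big).
\end{equation}

For fixed $t$, the vector $z_i(t)$ stays in the set $\{\widetilde U(t,r)\zeta_i:a\le r\le t\}$, which is compact by \eqref{flow}. By Lemma \ref{symbols}, the last two entries of \eqref{err}, extended by zero, tend to zero for a.e.\ $t$. They are dominated by constant multiples of $\|D(t)\|$ and $\|F(t)\|$, respectively. Dominated convergence and Lemma \ref{forward} give
\[
\sup_{b\le t\le T}\|x_i(t)-z_i(t)w\|_p\longrightarrow0 .
\]
Since $\int_I\|\HH\|\,dt\to0$, we obtain $\cB_0(x_2,x_1)=\cB_b(z_2w,z_1w)+o(1)$.

The trace property gives $\ip{S(z_2w)}{z_1w}=\ip{S(z_2w)w}{z_1}$. Apply this with $S=P_T$ and $S=\HH(t)$, and use compactness and dominated convergence again. The result is
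\[
\cB_b(z_2w,z_1w)=\widetilde\cB_b(z_2,z_1)+o(1)=\ip{\widetilde P(b)\zeta_2}{\zeta_1}+o(1).
\]
This proves \eqref{spike}.
\end{proof}

\subsection{The transposition solution to BQSDEs}

Products and adjoints of left multipliers are given by
\[
(a_0,a_1)(b_0,b_1)=(a_0b_0+a_1\Upsilon b_1,\ a_0b_1+a_1\Upsilon b_0),\qquad(a_0,a_1)^*=(a_0^*,\Upsilon a_1^*).
\]
The map $\sigma$ preserves both operations, and $\Upsilon=(0,1)$ satisfies $\Upsilon^\sigma=-\Upsilon$. The hypotheses of Theorem \ref{mult} imply (H) for every $2\le p<\infty$.

\begin{proof}[\textbf{Proof of Theorem \ref{mult}}]
\textbf{Step 1.} We solve \eqref{strong} with the components of $P$ in $C_\A([0,T];L^\ell)$ and those of $Q$ in $\mathbf H^\ell$, for each $2\le\ell<\infty$. Let $g=g(P,Q)$ be the expression in braces in \eqref{strong}. Let $\theta_\infty$ be defined like $\theta$, using the norm $\|\cdot\|_\infty$.

The components of $g$ lie in $L^1_\A(0,T;L^2)$. Up to signs, $\Upsilon$ and adjoints, those of $F^*Q\Upsilon$ and $Q^\sigma\Upsilon F$ are sums of products of a component of $F$ and a component of $Q$. By Lemma \ref{para}(a), for each interval $J$ we have, componentwise,
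\begin{equation}\label{gen}
\Big\|\int_J(g+\HH)\,dt\Big\|_\ell\le C\big(\theta_\infty(J)+\theta_\infty(J)^2\big)\Big(\sup_{t\in J}\|P(t)\|_\ell+\|\chi_JQ\|_{\mathbf H^\ell}\Big).
\end{equation}
In particular, $\int g\,dt$ is continuous in $L^\ell$.

Fix an interval $[a,b]$ and a terminal value $P_b$ with components in $L^\ell(\Cl_b)$. Given $(P,Q)$ on $[a,b]$, use Lemma \ref{PX} to define $(P',Q')$ by
\[
M(t)=E_t\Big(P_b+\int_a^bg\,d\tau\Big)=M(a)+\int_a^tQ'\,dW,\qquad P'(t)=M(t)-\int_a^tg\,d\tau .
\]
The fixed points of this map are exactly the solutions on $[a,b]$. By \eqref{gen} and Lemma \ref{PX}, the map is a contraction when $b-a$ is smaller than a number independent of $P_b$. Iterating backwards from $T$ gives a unique solution on $[0,T]$. By uniqueness for $\ell=2$, it is the same solution for all $\ell$.

\textbf{Step 2.} We prove \eqref{tr} for $p\ge4$. Suppose first that $dP=-g\,dt+Q\,dW$ and $dx=\mu\,dt+\nu\,dW$, where the initial values are bounded and the integrands are simple, adapted and bounded. Then $d(\Upsilon x)=\Upsilon\mu\,dt-\Upsilon\nu\,dW$. Sum the identity $\Delta(ax)=(\Delta a)x+a\,\Delta x+\Delta a\,\Delta x$ over finer and finer partitions and use \eqref{car}. This gives the product rule
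\[
d(Px)=(-gx+P\mu+Q^\sigma\Upsilon\nu)\,dt+(Q\Upsilon x+P^\sigma\nu)\,dW .
\]
For two such processes $x_1,x_2$, the It\^o isometry then yields
\begin{equation}\label{ito}
\ip{Px_2}{x_1}\Big|_s^T=[-gx_2+P\mu_2+Q^\sigma\Upsilon\nu_2,\,x_1]_s+[Px_2,\mu_1]_s+[Q\Upsilon x_2+P^\sigma\nu_2,\,\nu_1]_s .
\end{equation}
By H\"older's inequality and \eqref{bdg}, both sides are continuous with respect to
\[
(P(s),g,Q)\in L^2\times L^1_\A(L^2)\times L^2_\A(L^2),\qquad(\xi_i,\mu_i,\nu_i)\in L^4\times L^1_\A(L^4)\times L^2_\A(L^4).
\]
So \eqref{ito} holds for the solution of Step 1 and for test processes in $L^4$.

Insert $\mu_i=Dx_i+u_i$, $\nu_i=Fx_i+v_i$ and the expression for $g$. The terms containing no $u_i$ or $v_i$ add up to $[\HH x_2,x_1]_s$. What remains is
\begin{equation}\label{tr2}
\cB_s(x_2,x_1)=\cI_s(P,P^\sigma)+[Q\Upsilon x_2,v_1]_s+[v_2,\Upsilon(Q^\sigma)^*x_1]_s .
\end{equation}

\textbf{Step 3.} Now let $2<p<\infty$. Since the components of $P$ are continuous in every $L^\ell$ with $\ell<\infty$, the families $P$ and $P^\sigma$ are bounded and strongly continuous from $X_t$ to $X_t'$. Write $Q=(q_0,q_1)$. Then
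\[
Q\Upsilon x=q_0\Upsilon x+q_1x,\qquad\Upsilon(Q^\sigma)^*x=\Upsilon(q_0^*)\Upsilon x-q_1^*x .
\]
At time $t$, we take the domain of each of these operators to consist of the elements of $X_t$ whose image lies in $X_t'$.

If $x$ is a test process, then $x$ and $\Upsilon x$ have the form in Lemma \ref{para}(b), with $\|Z\|_p+\|\mu\|_{L^1(L^p)}\le C\|\lambda\|_{\cH_s}$. Hence both expressions above define bounded maps from $\cH_s$ to $L^2_\A(s,T;L^2)\subset V_s'$. Both sides of \eqref{tr2} are therefore bounded forms on $\cH_s$. For $2<p<4$, the identity follows from Step 2 and the density of $L^4$-valued data.

Taking $u_i=v_i=0$ shows that $P$ is given by \eqref{Pdef}. Applying $\sigma$ to \eqref{strong} shows that $(P^\sigma,Q^\sigma)$ solves \eqref{strong} with data $(D^\sigma,-F^\sigma,\HH^\sigma,P_T^\sigma)$. By Theorem \ref{main}(iii), $P^\sigma=\Pi$.
\end{proof}

\begin{rem}
Suppose that $P_T,D,\HH$ and $F\Upsilon$ are all of the form $(a,0)$. The data are then unchanged by the transformation in Theorem \ref{main}(iii), so uniqueness gives $P^\sigma=P$ and $Q^\sigma=Q$. In this case Theorem \ref{mult} solves \eqref{adj} itself as an It\^o--Clifford equation.
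\end{rem}

\subsection{Counterexamples}

\begin{proof}[\textbf{Proof of Theorem \ref{sharp}(i)}]
For $P_T\xi=a\xi$ we have $B(v_2,v_1)=\ip{a\int_0^Tv_2\,dW}{\int_0^Tv_1\,dW}$. For a partition $\pi$ with consecutive intervals $I_k$, put
\[
\tau_\pi(a;v)=\sum_{j<k}B(\chi_{I_j}v,\chi_{I_k}v).
\]
Suppose that a transposition solution exists. Let $\mathcal Kv=K(\cdot)\int_0^\cdot v\,dW$, and define $\widehat{\mathcal K}$ in the same way. These operators are bounded on $V_0$. Both $\mathcal K\chi_{I_k}v$ and $\widehat{\mathcal K}\chi_{I_k}v$ vanish before $I_k$. So \eqref{tr} gives $B(\chi_{I_j}v,\chi_{I_k}v)=[\mathcal K\chi_{I_j}v,\chi_{I_k}v]_0$ for $j<k$, and
\[
|\tau_\pi(a;v)|=\Big|[\mathcal Kv,v]_0-\sum_k[\mathcal K\chi_{I_k}v,\chi_{I_k}v]_0\Big|\le2\|\mathcal K\|\,\|v\|_{V_0}^2 .
\]
If this were so for every self-adjoint $a\in\Cl_T$, the uniform boundedness principle would give a constant $C$ with
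\begin{equation}\label{ubp}
|\tau_\pi(a;v)|\le C\|a\|_\infty\qquad\text{for all }\pi,\ \text{all }a=a^*,\ \text{and }\|v\|_{V_0}\le1 .
\end{equation}

Let $n=2^d$. Any $2d$ fields associated with real orthonormal functions generate an $n\times n$ matrix algebra, so $\Cl_{T/2}$ contains matrix units $(e_{jk})_{j,k\le n}$. Let $\pi$ consist of $(0,T/2]$ and $n$ consecutive intervals $I_1,\dots,I_n$ covering $(T/2,T]$. Put $Z_k=e_{k1}w_{I_k}$.

By \eqref{car}, $Z_k^*Z_j=\delta_{jk}e$, where $e=\Upsilon e_{11}$ is a projection. So the $Z_kZ_j^*$ are matrix units too. Define
\[
a=\sum_{j\ne k}\frac{i}{k-j}Z_kZ_j^*,\qquad v=(n\,m(e))^{-1/2}\sum_k|I_k|^{-1/2}\chi_{I_k}e_{k1}.
\]
Then $a=a^*$, $\|a\|_\infty<4$ by Hilbert's inequality, and $\|v\|_{V_0}=1$. Since $\int_{I_k}v\,dW=(n\,m(e))^{-1/2}Z_k$, we find
\[
|\tau_\pi(a;v)|=\frac1n\sum_{j<k}\frac1{k-j}\ge\log n-1 .
\]
This contradicts \eqref{ubp}.
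\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{sharp}(ii)}]
Say that a dyadic interval $J\subset(0,1]$ has level $j$ if $|J|=2^{-j}$, and let $h_J$ be its normalized Haar function. The vectors $\Psi(h_J)$ are orthonormal in $L^2(\Cl_1)$. Let $P_T$ project onto the closed span of those with $J$ of even level. Then (H) holds for every $2\le p<\infty$.

We have $U(1,t)1=1+W(1)-W(t)$. Therefore
\[
\phi(t):=\ip{P(t)1}{1}=\sum_{J\text{ of even level}}\Big(\int_t^1h_J\Big)^2=\sum_{j\text{ even}}2^{-j}\operatorname{dist}(2^jt,\mathbb Z)^2 .
\]
Let $J=(\alpha,\beta]$ have even level $n$ and midpoint $c$. The terms with $j>n$ vanish at $\alpha$, $c$ and $\beta$. The term $j=n$ vanishes at $\alpha$ and $\beta$ and equals $|J|/4$ at $c$. A term with $j<n$ is, on $J$, a quadratic polynomial with leading coefficient $2^j$. Hence
\[
\phi(c)-\frac{\phi(\alpha)+\phi(\beta)}2=\frac{|J|}4\Big(1-\sum_{j<n,\ j\text{ even}}2^{j-n}\Big)\ge\frac{|J|}6 .
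\]
At a point of differentiability, the left side would be $o(|J|)$ as $J$ shrinks to that point. So $\phi$ is nowhere differentiable.

Suppose that a transposition solution exists. Its first component is given by \eqref{Pdef}. The constant process $1$ on $[s,1]$ is the test process with data $(1,0,-1)$, and $P_T1=0$. With $x_1=x_2=1$, identity \eqref{tr} becomes
\[
\phi(s)=\int_s^1\big\{\ip{\Pi(t)1}{1}+\ip{K(t)1}{1}+\ip{1}{\widehat K(t)1}\big\}\,dt .
\]
This makes $\phi$ absolutely continuous, a contradiction.

Finally, a test process with data $(0,0,v)$ has $m(x(t))=0$, so it equals $\int_0^\cdot v\,dW$. If $\pi_n$ is the dyadic partition of level $n$, it follows that
\[
B_{\pi_n}(1,1)=\sum_{I\in\pi_n}\ \sum_{J\text{ of even level}}\Big(\int_Ih_J\Big)^2=\sum_{j<n,\ j\text{ even}}2^{j-n}.
\]
This tends to $1/3$ along even $n$ and to $2/3$ along odd $n$. Apply Theorem \ref{main}(ii) to each of these two sequences. By \eqref{gauge}, the resulting gauge processes differ.
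\end{proof}

\begin{rem}\label{HS}
It is necessary to allow $\Pi\ne P$ in \eqref{tr}. Take $p=2$, $D=F=\HH=0$ and the rank-one operator $P_T=E_0$; compare \cite[Example 1.1]{WY}. Then $P(t)=E_0$. Suppose that \eqref{tr} holds with $\Pi=P$ and $\|K\|,\|\widehat K\|\in L^2(0,T)$. The data $\lambda_1=\lambda_2=(0,0,\chi_I1)$ make the left side zero, so
\[
|I|\le|I|^{1/2}\int_I(\|K\|+\|\widehat K\|)\,dt=o(|I|),
\]
which is impossible. Thus \cite[Theorem 3.1]{WW2}, on Hilbert--Schmidt data, does not hold as stated. Here Theorem \ref{main}(iii) gives $\Pi=0$.
\end{rem}

\begin{rem}
Under (H) alone, the range $p\ge2$ cannot be extended downwards. Let $1<p<2$. Choose nonzero orthogonal projections $e_k\in\Cl_{T/2}$ and times $T/2=t_0<t_1<\dots<T$ with $\sum_k(t_k-t_{k-1})^{p/2}=\infty$. Let $D=0$. Put $F(t)\xi=m(\xi)m(e_k)^{-1/p}e_k$ on $(t_{k-1},t_k]$ and $F=0$ elsewhere, so that $\|F(t)\|\le1$. A solution of \eqref{test} with $s=0$ and data $(1,0,0)$ would have $m(x(t))=1$. By \eqref{car},
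\[
\|x(t_n)-1\|_p^p=\sum_{k\le n}(t_k-t_{k-1})^{p/2}\longrightarrow\infty .
\]
So this test process does not exist on $[0,T]$.
\end{rem}

\section{The Pontryagin-type Maximum Principle}\label{mp}

In this section all spaces are regarded as real, and $\ip ab=\operatorname{Re}m(a^*b)$. By \eqref{car}, system \eqref{state} can be written as
\[
dx=\widehat D(t,x,u)\,dt+\Phi(t,x,u)\,dW,\qquad\Phi=\widehat F+\Upsilon\widehat G .
\]
Fix $x(0)\in X_0$, and minimize
\[
\mathcal J(u)=\int_0^TL(t,x(t),u(t))\,dt+h(x(T))
\]
over a set $\mathcal U$ of controls with values in an arbitrary set. We assume the following.

\medskip\noindent
\textbf{(A1)} If $u_1,u_2\in\mathcal U$ and $A\subset[0,T]$ is measurable, then the control equal to $u_1$ on $A$ and to $u_2$ elsewhere belongs to $\mathcal U$.

\smallskip\noindent
\textbf{(A2)} The map $h:X_T\to\mathbb R$ is $C^2$ in the Fr\'echet sense. For each $u\in\mathcal U$, so are $\widehat D(t,\cdot,u(t)),\Phi(t,\cdot,u(t)):X_t\to X_t$ and $L(t,\cdot,u(t)):X_t\to\mathbb R$. These three maps are measurable in $t$ along measurable adapted processes. They and their first two derivatives are bounded on bounded sets, uniformly in $t$. The derivatives $\widehat D_x$ and $\Phi_x$ are bounded uniformly in $(t,x)$.
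\medskip

By \eqref{bdg} and Picard iteration, each control has a unique state in $C_\A([0,T];L^p)$. Let $(\bar x,\bar u)$ be an optimal pair. Put $D=\widehat D_x$ and $F=\Phi_x$, evaluated along this pair. Let $(y,Y)$ be given by Lemma \ref{first} with $\eta=-h_x(\bar x(T))$ and $f=L_x(\cdot,\bar x,\bar u)$. Define
\begin{gather*}
H(t,x,u)=\ip{y(t)}{\widehat D(t,x,u)}+\ip{Y(t)}{\Phi(t,x,u)}-L(t,x,u),\\
P_T=-h_{xx}(\bar x(T)),\qquad\HH(t)=-H_{xx}(t,\bar x(t),\bar u(t)).
\end{gather*}
These data satisfy (H), because $\|\HH(t)\|\le C(1+\|Y(t)\|_{p'})$. For $u\in\mathcal U$ and $\varphi\in\{H,\widehat D,\Phi\}$, write $\delta\varphi(t)=\varphi(t,\bar x(t),u(t))-\varphi(t,\bar x(t),\bar u(t))$.

\begin{thm}\label{thmmp}
Let $2\le p<\infty$ and assume {\rm(A1)} and {\rm(A2)}. Let $\Pi$ be any gauge process for the data above. Then, for every $u\in\mathcal U$,
\begin{equation}\label{max}
\delta H(t)+\tfrac12\ip{\Pi(t)\delta\Phi(t)}{\delta\Phi(t)}\le0\qquad\text{for a.e. }t\in[0,T].
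\end{equation}
\end{thm}

\begin{proof}
Constants here may depend on the coefficients and on $u$ and $\bar u$. For an interval $I$, let $u^I$ equal $u$ on $I$ and $\bar u$ elsewhere. Let $x^I$ be its state, and put $z=x^I-\bar x$. By \eqref{bdg} and Gronwall's inequality, $\sup_t\|z(t)\|_p\le C|I|^{1/2}$.

The process $z$ is the test process with data $(0,\mu,\nu)$, where
\[
\mu=\widehat D(\cdot,x^I,u^I)-\widehat D(\cdot,\bar x,\bar u)-Dz,\qquad\nu=\Phi(\cdot,x^I,u^I)-\Phi(\cdot,\bar x,\bar u)-Fz .
\]
Taylor's formula gives
\[
\|\mu\|_p\le C(\chi_I+|I|),\qquad\|\nu-\chi_I\delta\Phi\|_p\le C(|I|^{1/2}\chi_I+|I|).
\]
So $(0,\mu,\nu)$ is within $C|I|$ of $(0,0,\chi_I\delta\Phi)$ in $\cH_0$. Hence
\begin{equation}\label{quad}
\cB_0(z,z)=B(\chi_I\delta\Phi,\chi_I\delta\Phi)+O(|I|^{3/2}).
\end{equation}

Applying \eqref{dual} to $z$ gives the exact identity
\begin{align*}
\mathcal J(u^I)-\mathcal J(\bar u)={}&h(x^I(T))-h(\bar x(T))-\ip{h_x(\bar x(T))}{z(T)}\\
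&-\int_0^T\big\{H(t,x^I,u^I)-H(t,\bar x,\bar u)-\ip{H_x(t,\bar x,\bar u)}{z}\big\}\,dt .
\end{align*}
The first line on the right equals $-\frac12\ip{P_Tz(T)}{z(T)}+o(|I|)$. The integrand equals
\[
\chi_I\delta H-\tfrac12\ip{\HH z}{z}+r_I+r_I'.
\]
Here $r_I$ is the second-order Taylor remainder of $H(t,\cdot,\bar u(t))$, and $|r_I'|\le C|I|^{1/2}\chi_I(1+\|Y\|_{p'})$.

The quotient $r_I(t)/|I|$ tends to zero for a.e.\ $t$ as $|I|\to0$, and it is dominated by $C(1+\|Y(t)\|_{p'})$. Thus $\int_0^T|r_I|\,dt=o(|I|)$, uniformly in the position of $I$. Together with \eqref{quad}, this gives
\[
0\le\mathcal J(u^I)-\mathcal J(\bar u)\le-\int_I\delta H\,dt-\tfrac12B(\chi_I\delta\Phi,\chi_I\delta\Phi)+o(|I|)+C|I|^{1/2}\int_I(1+\|Y\|_{p'})\,dt .
\]

Sum over $I\in\pi_n$, where $(\pi_n)$ is a sequence defining $\Pi$, and let $n\to\infty$. By \eqref{gauge},
\[
\int_0^T\big\{\delta H+\tfrac12\ip{\Pi\,\delta\Phi}{\delta\Phi}\big\}\,dt\le0 .
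\]
By (A1), the same inequality holds with $[0,T]$ replaced by any measurable subset. This proves \eqref{max}.
\end{proof}

\begin{rem}
Inequality \eqref{max} is false with $P$ in place of $\Pi$. Consider $dx=u\,dW$ and $x(0)=0$, with measurable controls $u(t)\in\{0,1\}$, $L=0$ and $h(x)=\exp(-|m(x)|^2)$. Every control is optimal. For $\bar u=0$ we find $H=0$, $P(t)=2E_0$ and $\Pi=0$. The choice $u=1$ gives $\delta H+\frac12\ip{P\delta\Phi}{\delta\Phi}=1>0$. A related effect is known in classical mean-field control, where the second derivative with respect to the mean does not enter the second-order adjoint equation \cite{BDL}.
\end{rem}

\end{document}
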